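# Existence and dimension of canonical realizations for recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A canonical realization represents an input/output system without unreachable or redundant states. This paper determines when a causal and time-invariant filter with semi-infinite inputs has such a realization and, for analytic filters, how large it is. Input forgetting, the hypothesis of the Canonical Realization Theorem of Grigoryeva and Ortega, is shown to be neither necessary nor sufficient and is replaced by an exact criterion. The main result concerns analytic fading memory filters, which include contracting echo state networks. The dimension of their canonical state space equals the rank $r$ of a Jacobian Hankel matrix and is minimal among all continuous realizations. The rank is finite if and only if finitely many experiments determine the state, and if and only if the filter has a continuous realization on a Euclidean space with the echo state property and a linear readout. In that case memory decays exponentially and the canonical state space embeds in $\mathbb R^{2r+1}$, which is optimal. Finally, a smooth filter of rank at most three is constructed whose canonical state space is infinite dimensional.

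**Key Words:** recurrent neural network, reservoir computing, canonical realization, dimension reduction, echo state property, fading memory, Hankel rank.

## 1 Introduction

A state-space system compresses the past of its input into a state that suffices to compute all future outputs. Realization theory asks how far this compression can go. Nerode [15] found the most economical state set by identifying pasts that no future input can tell apart. For linear systems, the dimension of this ***canonical*** state space is the rank of the Hankel matrix [12].

In reservoir computing [10], inputs are semi-infinite sequences, and the initial condition is replaced by the ***echo state property***: each input must produce exactly one state trajectory. Grigoryeva and Ortega [5] brought canonical realizations into this setting as a means of ***dimension reduction***. Their main result [5, Theorem 3.2] asserts that every causal, time-invariant, input forgetting filter has a unique canonical realization. The state space they obtain is an abstract set, and they list its geometry and its dimension for nonlinear filters as open problems.

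The closest results on these problems assume algebraic structure or invertibility. For polynomial response maps with a prescribed initial state, Sontag [20] proved that the canonical realization, taken in the sense of algebraic geometry, is finite dimensional exactly when certain Jacobians have bounded rank. We borrow our invariant from his criterion. Jakubczyk [11] obtained rank criteria for realizations with invertible dynamics. For state-affine systems, Petreczky, Ortega, Rossmannek, and Daróczy [17] characterized stable finite dimensional realizability by uniform forgetting together with finiteness of a linear Hankel rank, and showed that forgetting is then exponential. The same authors treated semi-infinite inputs and infinite dimensional state-affine systems in [3]. Recurrent networks are in general neither polynomial, nor invertible, nor state-affine.

Our purpose is *to decide exactly when a canonical realization exists, and to determine its dimension and geometry for all analytic filters with inputs in a cube*. There are two results.

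- An ***Existence Theorem*** (Theorem 3.1) gives a necessary and sufficient condition for arbitrary input and output sets. It is elementary, and it corrects [5, Theorem 3.2], which is false as stated (Example 3.2).

- An ***Analytic Canonical Realization Theorem*** (Theorem 4.3) is the main result. It identifies the dimension of the canonical state space with a Hankel rank, proves that this dimension is minimal, and characterizes realizability on a Euclidean space with the echo state property. No constant rank, invertibility, or rate of memory decay is assumed.

That a Jacobian rank bounds dimensions from below is standard. The difficulty is the upper bound. A semi-infinite input has infinitely many coordinates, so Sard's theorem is not available, and states reached only in infinite time could raise the dimension. Section 5 shows that this does happen for smooth filters. For analytic filters of finite rank, we prove that finitely many finite dimensional families of *complex* inputs reach every state.

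## 2 Filters and the Nerode system

Let $\mathcal Z$ and $\mathcal Y$ be nonempty sets and let $\mathcal K:=\mathcal Z^{\mathbb Z_-}$ be the set of ***histories*** $\mathbf z=(\dots,z_{-1},z_0)$. A ***word*** is a finite, possibly empty, sequence $w$ in $\mathcal Z$. Its length is $|w|$, and $\mathbf zw$ denotes concatenation. We write $\mathbf z^{[n]}$ for the word formed by the last $n$ entries of $\mathbf z$, and $T_n\mathbf z$ for the history left when they are removed. Causal and time-invariant filters $U$ correspond bijectively to ***functionals*** $H:\mathcal K\to\mathcal Y$ through $U(\mathbf z)_t=H(T_{-t}\mathbf z)$. All filters below are of this type.

**Realizations.** We follow the terminology of [5]. A ***system*** $(\mathcal X,F,h)$ consists of a state map $F:\mathcal X\times\mathcal Z\to\mathcal X$ and a readout $h:\mathcal X\to\mathcal Y$. We write $x\cdot w$ for the state obtained by feeding the word $w$ to $x$. An ***isomorphism*** is a bijection of state spaces that intertwines the state maps and the readouts.

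The system has the ***echo state property (ESP)*** if, for every $\mathbf z\in\mathcal K$, the equations $x_t=F(x_{t-1},z_t)$, $t\le0$, have exactly one solution. We then put $H^F(\mathbf z):=x_0$, and uniqueness gives
$$H^F(\mathbf zw)=H^F(\mathbf z)\cdot w. \tag{2.1}$$
A ***realization*** of $U$ is a system with the ESP such that $h\circ H^F=H$. It is ***canonical*** if $H^F$ is onto (strong reachability) and if $H^F(\mathbf z)=H^F(\mathbf z')$ whenever $H(\mathbf zw)=H(\mathbf z'w)$ for all words $w$ (observability). Every filter has the ***tautological realization*** $\mathcal X=\mathcal K$, $F(\mathbf z,a)=\mathbf za$, $h=H$.

**The Nerode system.** To each history we associate the function on words
$$\Phi(\mathbf z):w\longmapsto H(\mathbf zw).$$
The ***Nerode system*** has state space $\mathcal X_U:=\Phi(\mathcal K)$, state map $(x\cdot a)(w):=x(aw)$, and readout $x\mapsto x(\emptyset)$. It satisfies $\Phi(\mathbf z)\cdot w=\Phi(\mathbf zw)$, so $x_t=\Phi(T_{-t}\mathbf z)$ is always a solution for the input $\mathbf z$. We call it the ***natural solution***. The next lemma is essentially contained in [5].

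**Lemma 2.1.** *A filter has a canonical realization if and only if its Nerode system has the ESP. Every canonical realization is isomorphic to the Nerode system through $H^F(\mathbf z)\mapsto\Phi(\mathbf z)$.*

**Proof.** In any realization, (2.1) gives
$$\Phi(\mathbf z)(w)=h\big(H^F(\mathbf z)\cdot w\big). \tag{2.2}$$
For a canonical realization, the map in the statement is therefore well defined on the whole state space. It is onto by construction, injective by observability, and an isomorphism by (2.1) and (2.2). Isomorphisms preserve the ESP. Conversely, if the Nerode system has the ESP, then its state functional is $\Phi$, so it is a canonical realization. ■

## 3 The Existence Theorem

When $\mathcal Z$ is a compact metric space and $\mathcal Y$ is a metric space, we say that $U$ has ***fading memory*** if $H$ is continuous for the product topology on $\mathcal K$.

**Theorem 3.1 (Existence of canonical realizations).**

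**(i)** *A filter has a canonical realization, necessarily unique up to isomorphism, if and only if it satisfies the following condition.*

> **(C)** *If $\mathbf z,\mathbf u_0,\mathbf u_1,\dots\in\mathcal K$ satisfy $H(\mathbf u_nw)=H(\mathbf u_{n+1}z_{-n}w)$ for all $n\ge0$ and all words $w$, then $H(\mathbf u_0)=H(\mathbf z)$.*

**(ii)** *Condition* (C) *holds whenever the level sets of $H$ are closed for the product of the discrete topologies on $\mathcal Z$. In particular, it holds if $\mathcal Y$ is a metric space and*
$$\lim_{n\to\infty}\ \sup_{\mathbf u\in\mathcal K}\operatorname{dist}\big(H(\mathbf u\mathbf z^{[n]}),H(\mathbf z)\big)=0\quad\text{for every }\mathbf z\in\mathcal K. \tag{3.1}$$

**(iii)** *Let $\mathcal Z$ be compact metric and $\mathcal Y$ metric. There is a canonical realization with compact metrizable state space and continuous $F$ and $h$ if and only if $U$ has fading memory. Any two such realizations are isomorphic through a homeomorphism.*

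**Proof. (i)** The hypothesis in (C) says exactly that $x_{-n}:=\Phi(\mathbf u_n)$ solves the Nerode system for the input $\mathbf z$. Hence (C) states that $x_0(\emptyset)=H(\mathbf z)$ for every input and every solution. This holds under the ESP.

Conversely, assume (C), and fix a solution for $\mathbf z$, a time $t\le0$, and a word $w$. Stopping the solution at time $t$ and continuing it with $w$ gives a solution for $(T_{-t}\mathbf z)w$ that ends at $x_t\cdot w$. By (C), $x_t(w)=H((T_{-t}\mathbf z)w)$. Thus every solution is natural, and Lemma 2.1 applies.

**(ii)** Iterating the hypothesis in (C) gives $H(\mathbf u_0)=H(\mathbf u_n\mathbf z^{[n]})$ for all $n$, and $\mathbf u_n\mathbf z^{[n]}\to\mathbf z$ in the stated topology. Condition (3.1) expresses the continuity of $H$ in that topology.

**(iii)** Let $H$ be continuous. Then (3.1) holds, so the Nerode system is a canonical realization. Regard $\Phi$ as a map into the metrizable space $\prod_{n\ge0}C(\mathcal Z^n,\mathcal Y)$, with uniform convergence in each factor. Since $\mathcal Z$ is compact, $\Phi$, the state map, and the readout are continuous, and $\mathcal X_U$ is compact.

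The converse is the known fact that compactness and the ESP imply fading memory [14, 16]. The pairs of solutions and inputs form a compact subset of $\mathcal X^{\mathbb Z_-}\times\mathcal K$ that projects bijectively, hence homeomorphically, onto $\mathcal K$. So $H^F$ and $H$ are continuous. Since $H^F$ is then a quotient map, the isomorphism in Lemma 2.1 is a continuous bijection of compact metrizable spaces. ■

The hypothesis used in [5] is the ***input forgetting property***: for all $\mathbf u,\mathbf v\in\mathcal K$ and $a_1,a_2,\dots\in\mathcal Z$,
$$\operatorname{dist}\big(H(\mathbf ua_1\cdots a_n),H(\mathbf va_1\cdots a_n)\big)\longrightarrow0. \tag{3.2}$$

**Example 3.2. Input forgetting is not sufficient.** Let $\mathcal Z=\mathcal Y=\{0,1\}$ and let $H$ be the indicator function of the single history $\mathbf z^*=(\dots,0,0,1)$. The history $\mathbf ua_1\cdots a_n$ equals $\mathbf z^*$ for at most one $n$, so (3.2) holds. The state $\Phi(\dots,1,1)$ is the zero function, which is fixed by both inputs. The constant sequence at this state is therefore a solution for $\mathbf z^*$. Its final output is $0$, whereas that of the natural solution is $1$. By Lemma 2.1 there is no canonical realization.

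**Example 3.3. Input forgetting is not necessary.** Let $\mathcal Z=\{0,1\}$, $\mathcal Y=\mathbb R$, $H(\mathbf 0)=0$, and $H(\mathbf z)=(\sum_{j\ge0}3^{-j}z_{-j})^{-1}$ otherwise. As $H$ is injective, the tautological realization is canonical. For $\mathbf u=\mathbf z^*$, $\mathbf v=\mathbf 0$, and $a_i=0$, the distance in (3.2) is $3^n$.

**Remark 3.4.** The gap in [5, Theorem 3.2] lies in part (ii) of its proof. There the common block of inputs grows towards the past and the history preceding it changes with $n$. This calls for (3.1) rather than (3.2); see [16] for the distinction between pullback and forward forgetting. Applied to the tautological realization, Example 3.2 also contradicts the reduction theorem [5, Theorem 3.4]. Both proofs in [5] are valid under (3.1).

## 4 Canonical realization of analytic filters

From now on $\mathcal Z=[-1,1]^d$ and $\mathcal Y=\mathbb R^p$. Listing the scalar entries of a history from the present to the past identifies $\mathcal K$ with $[-1,1]^{\mathbb N}$. For $\delta>0$ set
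$$D:=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[-1,1])<\delta\},\qquad \Omega:=D^{\mathbb N},$$
with the product topology. We call a function of countably many complex variables ***holomorphic*** if it is continuous for the product topology and holomorphic in each variable. By Cauchy's formula, it is then jointly holomorphic in any finite set of variables, and its partial derivatives are again holomorphic.

Let $E_k\cong\mathbb C^k$ be the space of sequences supported in the first $k$ coordinates. For every $\mathbf z\in\mathcal K$, the slices $\Omega\cap(\mathbf z+E_k)$ are convex and their increasing union is dense in $\Omega$.

**Definition 4.1.** *A filter is **analytic** if $H$ extends to a holomorphic map $\Omega\to\mathbb C^p$ for some $\delta>0$. Its **responses** are the scalar components of the maps $\zeta\mapsto H(\zeta w)$, where $w$ is a word in $\mathcal Z$. Its **Hankel rank** $r\in\{0,1,\dots,\infty\}$ is the supremum of the sizes of the minors of the matrix*
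$$\big(\partial f/\partial\zeta_i\big)_{f\text{ a response},\ i\in\mathbb N} \tag{4.1}$$
*that do not vanish identically.*

By density and the identity theorem, it suffices to test these minors at real, finitely supported inputs. For a convolution filter, (4.1) is the usual Hankel matrix with repeated rows.

Analytic filters have fading memory, so Theorem 3.1 provides the compact canonical state space $\mathcal X_U$. After decreasing $\delta$, we may assume by compactness that $H$ is bounded on $\Omega$. The formula $\Phi(\zeta)(w)=H(\zeta w)$ extends $\Phi$ to a continuous map $\Omega\to\prod_nC(\mathcal Z^n,\mathbb C^p)$, which still satisfies $\Phi(\zeta)\cdot w=\Phi(\zeta w)$.

**Example 4.2.** A Volterra series whose kernels satisfy $\sum_kR^k\|g_k\|_{\ell^1}<\infty$ for some $R>1$ is analytic, since it converges uniformly on $\Omega$ for $\delta=R-1$.

Echo state networks $F(x,a)=\tanh(Ax+Ca+b)$ with $\|A\|_2<1$ and a linear readout also define analytic filters. Choose $\theta\in(0,\pi/2)$ so small that $\kappa:=\sup_{|\operatorname{Im}\xi|\le\theta}|\tanh'\xi|$ satisfies $\kappa\|A\|_2<1$. Then choose $\delta$ with $\|A\|_2\theta+\|C\|_2\sqrt d\,\delta\le\theta/\kappa$. For $a\in D^d$, the maps $F(\cdot,a)$ are uniformly bounded $\kappa\|A\|_2$-contractions of $\{x:\|\operatorname{Im}x\|_2\le\theta\}$ into itself. The holomorphic maps $\zeta\mapsto0\cdot\zeta^{[n]}$ therefore converge uniformly on $\Omega$.

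Below, $\dim$ denotes the topological covering dimension.

**Theorem 4.3 (Analytic Canonical Realization Theorem).** *Let $U$ be an analytic filter of Hankel rank $r\le\infty$.*

**(i)** *The canonical state space satisfies $\dim\mathcal X_U=r$. If a realization of $U$ has a Hausdorff state space and a continuous state map, then its state space contains a homeomorphic copy of $[0,1]^k$ for every finite $k\le r$.*

**(ii)** *The following are equivalent.*

- **(a)** *The rank $r$ is finite.*
- **(b)** *There are words $w_1,\dots,w_m$ such that, for $\mathbf z\in\mathcal K$, the outputs $H(\mathbf zw_1),\dots,H(\mathbf zw_m)$ determine the canonical state $\Phi(\mathbf z)$.*
- **(c)** *For some $N$, the filter has a realization with state space $\mathbb R^N$, a continuous state map, and a linear readout.*

**(iii)** *If $r<\infty$, then $\mathcal X_U$ embeds in a compact polyhedron of dimension $r$ and in $\mathbb R^{2r+1}$, and it has an open dense subset that is an $r$-dimensional topological manifold. Moreover, there are constants $M$ and $L$ such that*
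$$\|H(\mathbf uw)-H(\mathbf vw)\|_\infty\le M\,2^{-\lfloor|w|/L\rfloor} \tag{4.2}$$
*for all histories $\mathbf u,\mathbf v$ and all words $w$.*

In (c), the ESP holds among all sequences in $\mathbb R^N$, bounded or not.

**Classical tools.** We use the following finite dimensional results.

- **(T1) Principalization** [7, 1]. Let $a_1,\dots,a_l$ be holomorphic germs at $0\in\mathbb C^q$, not all zero. There is a proper holomorphic map $\sigma$ from a complex manifold onto a neighborhood of $0$ such that, at each point, the ideal generated by the $a_i\circ\sigma$ is generated by one monomial in suitable coordinates centered at that point.

- **(T2) Analytic sets** [2]. On a compact subset of a complex manifold, the common zero set of a family of holomorphic functions on the manifold is that of a finite subfamily. Compact analytic subsets of a polydisc are finite. A holomorphic map with finite fibers between manifolds of equal dimension is open. A proper analytic subset of a connected manifold is a countable union of connected submanifolds of lower dimension.

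- **(T3) Triangulation** [6]. Compact subanalytic sets are homeomorphic to compact polyhedra, and hence are retracts of Euclidean neighborhoods. These sets include finite unions of analytic images of closed polydiscs, as well as their intersections with linear subspaces.

- **(T4) Dimension theory** [9]. For compact metrizable spaces, dimension is monotone under inclusion and subadditive under products. A space covered by countably many compact sets of dimension at most $r$ has dimension at most $r$. A space of dimension $r$ embeds in $\mathbb R^{2r+1}$. A space that maps continuously to $\mathbb R$ with fibers of dimension at most zero has dimension at most one.

**Reduction to finitely many input variables.** The theorem rests on the next proposition. We write $B_k(\varepsilon):=\{v\in E_k:\|v\|_\infty\le\varepsilon\}$.

**Proposition 4.4 (Finite dimensional slices).** *Let $U$ be analytic with $r<\infty$. For every $\mathbf z\in\mathcal K$ and $0<\varepsilon<\delta$, there are an integer $k$ and a neighborhood $V$ of $\mathbf z$ in $\Omega$ such that*
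$$\Phi(V)\subset\Phi\big(\mathbf z+B_k(\varepsilon)\big).$$

The delicate points $\mathbf z$ are those at which the rank of (4.1) drops. To handle them, we first prove a Noether normalization that is uniform along a sequence of degenerating fibers. Dividing by a coefficient that depends on the parameters before eliminating a variable is an idea of Denef and van den Dries [4]. Modifying the parameter space is in the spirit of Hironaka's flattening theorem [8]. Elimination in infinitely many variables was developed for Banach spaces by Ramis [18].

Translate $\mathbf z$ to the origin, so that $\Omega$ becomes $\Omega_0=\prod_iD_i$, where each $D_i$ is a translate of $D$ containing $0$. We allow invertible linear changes of finitely many coordinates. They preserve holomorphy, and they preserve $E_k$ for all large $k$. In any such coordinates, the origin has a basis of neighborhoods in $\Omega_0$ made of ***boxes***, that is, products of finitely many open discs centered at $0$ with all the remaining factors $D_i$.

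**Lemma 4.5.** *Let $r\ge1$, let $f:\Omega_0\to\mathbb C^r$ be holomorphic, and let $\varepsilon>0$. Let $y_n\to f(0)$, where each $y_n$ is a regular value of $f|_{\Omega_0\cap E_k}$ for every $k$. After passing to a subsequence and changing finitely many coordinates linearly, there are a box $\Delta\times W\subset\Omega_0$, with $\Delta\subset\mathbb C^r$, and a compact set $\Delta'\subset\Delta$ such that*
$$f^{-1}(y_n)\cap(\Delta\times W)\subset\Delta'\times W\quad\text{for all }n,$$
*and the points of $\Delta\times\{0\}$ have supremum norm at most $\varepsilon$ in the original coordinates.*

**Proof of the Lemma.** For $j=0,\dots,r$ we construct, passing to subsequences and changing coordinates as needed,

- a box $\Delta\times W\subset\Omega_0$ with $\Delta\subset\mathbb C^j$, and a compact set $\Delta'\subset\Delta$;
- a finite dimensional polydisc $\Lambda$ centered at $0$, and points $\eta_n\to0$ in $\Lambda$;
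- a holomorphic map $G=(g_1,\dots,g_m):W\times\Lambda\to\mathbb C^m$.

With $A_n:=f^{-1}(y_n)\cap(\Delta\times W)$, we require three properties:

1. The points of $\Delta\times\{0\}$ have original supremum norm at most $j\varepsilon/r$.
2. $A_n\subset\Delta'\times W$ for all $n$.
3. The projection of $A_n$ to $W$ is the zero set of $G(\cdot,\eta_n)$ for all $n$.

For $j=0$, take $\Delta=\Delta'$ to be a point, $W=\Omega_0$, $\eta_n=y_n-f(0)$, and $G(\xi,\eta)=f(\xi)-f(0)-\eta$. The case $j=r$ proves the lemma. Suppose that the construction has been carried out for some $j<r$.

**(i) One equation is nontrivial.** Suppose that $G(\cdot,\eta_n)\equiv0$ for some $n$. By property 3, for large $k$ the set $A_n\cap E_k$ projects onto a nonempty open subset of $\mathbb C^{k-j}$. This is impossible, because $A_n\cap E_k$ is empty or a complex manifold of dimension $k-r<k-j$. After passing to a subsequence and renumbering the components of $G$, we have $g_1(\cdot,\eta_n)\not\equiv0$ for all $n$.

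**(ii) It can be made nontrivial in the limit.** The germs at $0$ of the functions $g_1(\xi,\cdot)$, $\xi\in W$, generate a nonzero ideal in the ring of convergent power series in $\eta$. This ring is Noetherian, so finitely many of these germs, say $a_i=g_1(\xi^i,\cdot)$, generate the ideal.

Apply (T1) to the $a_i$ and lift $\eta_n$, for large $n$, to a point $\tilde\eta_n$ with $\sigma(\tilde\eta_n)=\eta_n$. By properness, a subsequence converges to a point of $\sigma^{-1}(0)$. Take a polydisc chart $\tilde\Lambda$ centered at that point in which the germs $a_i\circ\sigma$ generate the same ideal as a monomial $\tilde\eta^\alpha$. The Taylor series of every $g_1(\xi,\sigma(\cdot))$ is divisible by this monomial, so
$$g_1(\xi,\sigma(\tilde\eta))=\tilde\eta^\alpha\,g(\xi,\tilde\eta)$$
with $g(\xi,\cdot)$ holomorphic on $\tilde\Lambda$. Cauchy's formula on tori centered at $0$, where $\tilde\eta^\alpha$ does not vanish, shows that $g$ is holomorphic on $W\times\tilde\Lambda$.

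The germs $g(\xi^i,\cdot)$ generate the unit ideal, and hence $g(\cdot,0)\not\equiv0$. By (i), $\tilde\eta_n^\alpha\ne0$. Thus $g(\cdot,\tilde\eta_n)$ and $g_1(\cdot,\eta_n)$ have the same zeros.

**(iii) One variable can be eliminated.** By density, there is a finitely supported $e\in W\setminus\{0\}$ with $g(e,0)\neq0$. As $W$ is convex, $t\mapsto g(te,0)$ does not vanish identically near $t=0$. Change finitely many coordinates of $W$ so that $\xi=(t,\xi')$ and $e=(1,0)$.

Choose $\rho>0$ so small that $te\in W$ for $|t|\le\rho$, that $g(te,0)\ne0$ for $0<|t|\le\rho$, and that $\rho e$ has original norm at most $\varepsilon/r$. By compactness, after shrinking $\tilde\Lambda$ and discarding finitely many $n$, there is a box $W'$ in the variables $\xi'$ such that $\{|t|\le\rho\}\times W'\subset W$ and
$$g(t,\xi',\tilde\eta)\ne0\quad\text{for }\rho/2\le|t|\le\rho,\ \xi'\in W',\ \tilde\eta\in\tilde\Lambda. \tag{4.3}$$
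Let $t_1,\dots,t_\mu$ be the zeros of $g(\cdot,\xi',\tilde\eta)$ in $|t|<\rho$, counted with multiplicity. By the argument principle, $\mu$ is constant on the connected set $W'\times\tilde\Lambda$. For $\lambda\in\mathbb C^m$ define
$$\varphi_\lambda(t):=\sum_{i=1}^m\lambda_i\,g_i(t,\xi',\sigma(\tilde\eta)),\qquad R(\lambda):=\prod_{\nu=1}^\mu\varphi_\lambda(t_\nu).$$
By Newton's identities, $R(\lambda)$ is a polynomial in the power sums
$$\sum_{\nu=1}^\mu\varphi_\lambda(t_\nu)^l=\frac1{2\pi i}\oint_{|t|=\rho}\varphi_\lambda(t)^l\,\frac{\partial_tg}{g}\,dt.$$
Hence $R$ is a polynomial in $\lambda$ whose finitely many coefficients are holomorphic on $W'\times\tilde\Lambda$. Let $G'$ be the vector of these coefficients.

A product of linear forms in $\lambda$ vanishes identically exactly when one factor does. So $G'(\xi',\tilde\eta)=0$ exactly when $G(t_\nu,\xi',\sigma(\tilde\eta))=0$ for some $\nu$. When $\tilde\eta=\tilde\eta_n$, every zero of $G(\cdot,\xi',\eta_n)$ in $|t|<\rho$ is one of the $t_\nu$, by (ii). Property 3 therefore holds for the box $(\Delta\times\{|t|<\rho\})\times W'$, the parameters $\tilde\eta_n$, and the map $G'$. Property 2 holds with $\Delta'\times\{|t|\le\rho/2\}$ by (4.3), and property 1 holds by the choice of $\rho$. ▼

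**Proof of Proposition 4.4.** If $r=0$, the responses are constant on slices, so $\Phi$ is constant. Let $r\ge1$ and translate $\mathbf z$ to the origin. Choose responses $f=(f_1,\dots,f_r)$ with an $r\times r$ Jacobian minor that is not identically zero. By density and the identity theorem, for all large $k$ the map $f|_{\Omega_0\cap E_k}$ is a submersion on an open dense subset.

Call a finitely supported point $b\in\Omega_0$ *good* if $f(b)$ is a regular value of $f|_{\Omega_0\cap E_k}$ for every $k$. By Sard's theorem, the common regular values are dense in $\mathbb C^r$. Since submersions are open, the good points are dense in $\Omega_0$.

Suppose that the proposition fails. For each $n$, the set $\{b:\Phi(b)\notin\Phi(B_n(\varepsilon))\}$ then meets every neighborhood of $0$. It is open, because $\Phi(B_n(\varepsilon))$ is compact. Hence there are good points $b_n\to0$ with
$$\Phi(b_n)\notin\Phi(B_n(\varepsilon)). \tag{4.4}$$
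Apply Lemma 4.5 to $y_n=f(b_n)$. Fix an index $n$ of the resulting subsequence so large that $b_n\in\Delta\times W$ and $\Delta\times\{0\}\subset B_n(\varepsilon)$. Next, fix $k>r$ so large that $b_n\in E_k$ and the change of coordinates involves only the first $k$ of them. Write $(\Delta\times W)\cap E_k=\Delta\times W_k$, where $W_k\subset\mathbb C^{k-r}$ is open and convex.

Let $S$ be the connected component of $b_n$ in $f^{-1}(y_n)\cap(\Delta\times W_k)$. It is a closed complex submanifold of $\Delta\times W_k$ of dimension $k-r$, contained in $\Delta'\times W_k$. The projection $S\to W_k$ is thus proper. By (T2), it has finite fibers and is open. Its image is open and closed, so it is onto. In particular, $S$ contains a point $v\in\Delta\times\{0\}$.

Along $S$, the differentials $df_1,\dots,df_r$ are independent on $E_k$. All minors of (4.1) of size $r+1$ vanish, so the differential of any response on $E_k$ is a linear combination of them. Every response is therefore constant on $S$. This gives $\Phi(b_n)=\Phi(v)$, contradicting (4.4). ■

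**Proof of Theorem 4.3.** We divide the argument into six steps.

**1. The lower bound.** Let $k\le r$ be finite and let $J$ be a minor of (4.1) of size $k$ that is not identically zero. Let $O\subset\mathcal K$ be open and nonempty. For large $n$, the set $O$ contains a nonempty open subset of $(-1,1)^n\times\{0\}$, and $J$ does not vanish identically on $D^n\times\{0\}$. So $J\neq0$ at some point of that subset. The inverse function theorem gives a closed $k$-dimensional cube $I\subset O\cap E_n$ on which $\Phi$ is injective. Hence

$$\text{every nonempty open subset of }\mathcal X_U\text{ contains a copy of }[0,1]^k. \tag{4.5}$$

In a realization with continuous state map, $H^F(\mathbf 0w)=H^F(\mathbf 0)\cdot w$ is continuous in $w$ for each fixed length. So $H^F$ is continuous on $I$, and it is injective there by (2.2). If the state space is Hausdorff, $H^F$ embeds $I$.

This proves $\dim\mathcal X_U\ge r$, the second assertion of (i), and (c)⇒(a). Under (b), evaluation at $w_1,\dots,w_m$ embeds $\mathcal X_U$ in $\mathbb R^{pm}$, so (b)⇒(a) follows as well. In the remaining steps we assume $r<\infty$.

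**2. A compact set that absorbs the dynamics.** Apply Proposition 4.4 with $\varepsilon=\delta/4$. By compactness, $\mathcal K$ is covered by finitely many basic open sets $V_i\subset\Omega$ such that
$$\Phi(V_i)\subset\Phi(C_i),\qquad C_i:=\mathbf z^i+B_{k_i}(\delta/4),\quad\mathbf z^i\in\mathcal K.$$
Choose $L\ge1$ such that membership in each $V_i$ depends only on the last $L$ time steps. If $|w|\ge L$, then $\mathbf 0w$ lies in some $V_i$, and so does $\zeta w$ for every $\zeta\in\Omega$. Thus
$$\{\Phi(\zeta w):\zeta\in\Omega\}\subset\Phi(C_i)\quad\text{for some }i=i(w). \tag{4.6}$$
The compact set $P:=\bigcup_i\Phi(C_i)$ contains $\mathcal X_U$ and satisfies $P\cdot w\subset P$ whenever $|w|\ge L$.

**3. Exponential forgetting.** For a response $f$, let $\operatorname{osc}f$ be the diameter of $f(\Omega)$. For $v\in B_{k_i}(\delta/4)$, the function $\tau\mapsto f(\mathbf z^i+\tau v)-f(\mathbf z^i)$ is holomorphic on $|\tau|<4$, is bounded by $\operatorname{osc}f$, and vanishes at $0$. By the Schwarz lemma, its modulus at $\tau=1$ is at most $\frac14\operatorname{osc}f$. So $f(C_i)$ has diameter at most $\frac12\operatorname{osc}f$.

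By (4.6), the response $\zeta\mapsto f(\zeta w)$ has oscillation at most $\frac12\operatorname{osc}f$ when $|w|\ge L$. Iteration proves (4.2) with $M=2\sup_\Omega\|H\|_\infty$, for all $\mathbf u,\mathbf v\in\Omega$.

**4. Finitely many experiments suffice.** The functions $f(\zeta)-f(\zeta')$, where $f$ is a response, are holomorphic on a common finite dimensional neighborhood of each compact set $C_i\times C_j$. By (T2), finitely many of them have the same common zeros on these sets as the whole family. Hence there are words $w_1=\emptyset,w_2,\dots,w_m$ such that
$$\operatorname{ev}:x\longmapsto(x(w_1),\dots,x(w_m))\in\mathbb C^{pm}$$
is injective on $P$. This proves (a)⇒(b).

Since $P$ is compact, $\operatorname{ev}$ is a homeomorphism onto its image, and we identify $P$ with that image. By (T3), both $P$ and $P_{\mathbb R}:=P\cap\mathbb R^{pm}$ are homeomorphic to compact polyhedra. Moreover, $\mathcal X_U\subset P_{\mathbb R}$.

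**5. The upper bound and the geometry.** Let $\psi$ be a holomorphic map of rank at most $r$ from a connected, finite dimensional complex manifold to $\mathbb C^{pm}$. We claim that its image is a countable union of compact sets, on each of which some projection onto at most $r$ coordinates is injective.

Use induction on the dimension of the manifold, the case of a point being clear. Let $k$ be the maximal rank of $\psi$. Near a point of rank $k$, the rank theorem shows that $k$ suitable components of $\psi$ determine the others. Countably many compact neighborhoods of this kind cover all points of rank $k$. The remaining points form a proper analytic subset, to which (T2) and the induction hypothesis apply. This proves the claim.

Apply it to $\operatorname{ev}\circ\Phi$ on the slices $\Omega\cap(\mathbf z^i+E_{k_i})$. Since the points of $P_{\mathbb R}$ have real coordinates, $P_{\mathbb R}$ is a countable union of compact sets that embed in $\mathbb R^r$. By (T4) and Step 1,
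$$r\le\dim\mathcal X_U\le\dim P_{\mathbb R}\le r,$$
and $\mathcal X_U$ embeds in $\mathbb R^{2r+1}$.

Fix a triangulation of $P_{\mathbb R}$. By (4.5), any nonempty open subset of $\mathcal X_U$ contains a copy of $(0,1)^r$. This copy does not lie in the $(r-1)$-skeleton, so a nonempty open part of it lies in an open $r$-simplex. By invariance of domain, that part is open in the simplex, and hence in $P_{\mathbb R}$. The union of all such parts is an open dense $r$-manifold in $\mathcal X_U$. Parts (i) and (iii) are now proved.

**6. A realization on a Euclidean space.** View $P$ as a subset of $\mathbb R^q$, $q=2pm$, with the supremum norm. By (T3), for some $\beta>0$ there is a continuous retraction $\pi$ of the closed $\beta$-neighborhood of $P$ onto $P$. Fix $x_*\in P$. The complex coordinates of $\Phi(\zeta)\cdot w$ are the components of the vectors $H(\zeta ww_i)$, so Step 3 gives $\ell\ge L$ such that
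$$\Theta(x,w):=x\cdot w-x_*\cdot w\in[-\beta,\beta]^q\quad\text{for all }x\in P,\ w\in\mathcal Z^\ell.$$
By Tietze's theorem, $\Theta$ extends to a continuous map $\mathbb R^q\times\mathcal Z^\ell\to[-\beta,\beta]^q$. Then
$$\Gamma(x,w):=\pi\big(x_*\cdot w+\Theta(x,w)\big)$$
is continuous on $\mathbb R^q\times\mathcal Z^\ell$, takes values in $P$, and equals $x\cdot w$ for $x\in P$. Consider the recursion
$$x_t=\Gamma(x_{t-\ell},\,z_{t-\ell+1}\cdots z_t),\qquad t\le0. \tag{4.7}$$
One solution is $x_t=\Phi(T_{-t}\mathbf z)$. Every solution lies in $P$, so for each $n$ there is $\zeta^n\in\Omega$ with
$$x_t=x_{t-n\ell}\cdot(z_{t-n\ell+1}\cdots z_t)=\Phi(\zeta^nz_{t-n\ell+1}\cdots z_t).$$
By Step 3, the right-hand side tends to $\Phi(T_{-t}\mathbf z)$. The solution is therefore unique.

To write (4.7) as a state equation, let $c:\mathbb R^d\to\mathcal Z$ be the nearest point projection. On $\mathbb R^{\ell(q+d)}$ define
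$$F\big((x^1,\dots,x^\ell;a^1,\dots,a^\ell),a\big):=\big(x^2,\dots,x^\ell,\Gamma(x^1,c(a^2)\cdots c(a^\ell)a);\,a^2,\dots,a^\ell,a\big).$$
The solutions for this continuous state map are exactly the sequences $(x_{t-\ell+1},\dots,x_t;z_{t-\ell+1},\dots,z_t)$ with $(x_t)$ satisfying (4.7). So it has the ESP. As $w_1=\emptyset$, the output $H(T_{-t}\mathbf z)$ consists of $p$ coordinates of $x_t$, which is a linear readout. This proves (a)⇒(c). ■

Two consequences for recurrent networks follow at once.

**Corollary 4.6.** *A contracting echo state network with $N$ neurons, as in Example 4.2, has a canonical realization of dimension $r\le N$, whose state is determined by finitely many future outputs. An analytic filter whose memory does not decay exponentially, in the sense of* (4.2), *has no realization with a continuous state map on any subset of a Euclidean space, whatever the readout.*

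**Remark 4.7.** The rank $r$ differs from the linear Hankel rank of [17, 3]. For $H=e^s$ with $s(\mathbf z)=\sum_{j\ge0}2^{-j}z_{-j}$, all responses are functions of $s$, so $r=1$. They include the linearly independent functions $e^{2^{-n}s}$, so there is no finite dimensional state-affine realization with an affine readout.

## 5 Sharpness of the dimension results

We first show that the embedding dimension in Theorem 4.3 cannot be lowered.

**Proposition 5.1.** *For every $r\ge1$ there is a polynomial filter of Hankel rank $r$, with $d=1$ and $p=3$, whose canonical state space does not embed in $\mathbb R^{2r}$.*

**Proof.** Let $c_0,\dots,c_{10}\in\{1,\dots,5\}$ be the successive vertices of an Euler circuit of the complete graph $K_5$. Choose nodes $-1=t_0<\dots<t_{10}=1$ and a polynomial $\alpha$ with $\alpha(t_i)=c_i$. Set $\omega(t):=\prod_i(t-t_i)$ and $\gamma(t):=(\alpha(t),\omega(t),t\omega(t))$.

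Two distinct points have the same image under $\gamma$ exactly when they are nodes with the same label. Hence $\gamma([-1,1])$ is homeomorphic to $K_5$. For $H(\mathbf z):=\gamma(z_{-r+1})$, the state $\Phi(\mathbf z)$ and the vector $(\gamma(z_{-r+1}),\dots,\gamma(z_0))$ determine each other. So $\mathcal X_U$ is homeomorphic to $(K_5)^r$, and the Hankel rank is $r$. By Skopenkov's theorem [19], $(K_5)^r$ does not embed in $\mathbb R^{2r}$. ■

We next show that analyticity cannot be weakened to smoothness, and that canonicalization can then *increase* the dimension. Factoring a map of low rank and large image through a tree is the idea behind Kaufman's example [13]. Here it has to be made compatible with time-invariance. The Hankel rank of a smooth filter is defined by (4.1) on $\mathcal K$.

**Proposition 5.2.** *There is a fading memory filter with $d=p=1$ and the following properties.*

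**(i)** *It has a strongly reachable continuous realization on a compact metric space of dimension at most three.*

**(ii)** *Its functional is $C^\infty$, with bounded derivatives of each order, on the open ball of radius two in $\ell^\infty$. Its Hankel rank is at most three.*

**(iii)** *Its canonical state space contains a Hilbert cube.*

**Proof.** Let $\chi(a):=\exp(-a^2/(1-a^2))$ for $|a|<1$ and $\chi(a):=0$ otherwise. Define
$$u(\mathbf z):=\sum_{j\ge0}2^{-j}\chi(z_{-j}),\qquad g_k(\mathbf z):=\operatorname{sign}(z_{-k})\,\big(2^{-k}-u(\mathbf z)\big)_+,\quad k\ge0.$$
Since $z_{-k}=0$ forces $u\ge2^{-k}$, these functions are continuous on $\mathcal K$. Let $\varphi$ be a smooth odd function that vanishes on $[0,1/3]$ and equals $1$ on $[2/3,\infty)$. Set $b_k:=\varphi(2^kg_k)$. The integers $k(i,l):=2^{i-1}(2l-1)$, $i,l\ge1$, are pairwise distinct. Define
$$q_i:=2^{-i^2}\sum_{l\ge1}2^{-l}\,b_{k(i,l)},\qquad H(\mathbf z):=\sum_{i\ge1}q_i(T_2\mathbf z)\,z_0^{\,i}.$$
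The series converge uniformly, so the filter has fading memory.

**(i)** Let $\tau:=(u,g_0,g_1,\dots)$ and $\mathcal T:=\tau(\mathcal K)$. As $|g_k|\le2^{-k}$, the set $\mathcal T$ is compact in the supremum norm. The fibers of its first coordinate lie in products of sets with at most two points, so $\dim\mathcal T\le1$ by (T4). We have
$$u(\mathbf za)=\tfrac12u(\mathbf z)+\chi(a),\qquad g_0(\mathbf za)=\operatorname{sign}(a)\,\big(1-u(\mathbf za)\big)_+,$$
$$g_{k+1}(\mathbf za)=\operatorname{sign}(g_k(\mathbf z))\,\big(\tfrac12|g_k(\mathbf z)|-\chi(a)\big)_+.$$
These formulas define a continuous state map on $\mathcal T$ that is a $\frac12$-contraction in the state. It has the ESP, with state functional $\tau$. The states $(\tau(T_2\mathbf z),z_{-1},z_0)$ then give the required realization on $\mathcal T\times[-1,1]^2$.

**(ii)** The function $u$ is smooth on $\ell^\infty$, with $\|D^mu(\mathbf z)\|\le\sum_j2^{-j}|\chi^{(m)}(z_{-j})|$. Let $c_m$ denote constants that depend only on $m$. Since $1-\ln\chi(a)=(1-a^2)^{-1}$ on $(-1,1)$, we have there
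$$|\chi^{(m)}|\le c_m\,\chi\,(1-\ln\chi)^{2m},\qquad\text{and hence}\qquad|\chi^{(m)}|\le c_m\,\chi^{1/2}.$$
Using the first bound where $\chi\ge4^{-k}$ and the second elsewhere gives
$$|\chi^{(m)}|\le c_m\big((1+k)^{2m}\chi+2^{-k}\big).$$
Therefore $\|D^m(2^ku)\|\le c_m(1+k)^{2m}$ on the set $\{u<2^{-k}\}$. On that set $b_k=\pm\varphi(1-2^ku)$ with a locally constant sign, while $b_k=0$ on $\{u>\frac23\,2^{-k}\}$. So $b_k$ is smooth, and the chain rule gives $\|D^mb_k\|\le c_m(1+k)^{2m}$. Since $1+k(i,l)\le2^il$, the series for $H$ converges uniformly on the ball of radius two, together with its derivatives of every order.

At each point, $db_k$ is a multiple of $du$. Also, for every word $w$, both $u(T_2(\mathbf zw))$ and the last entry of $\mathbf zw$ are smooth functions of $(u(T_2\mathbf z),z_{-1},z_0)$. The differential of any response thus lies in the span of the differentials of these three functions.

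**(iii)** For $\mathbf s\in\{-1,1\}^{\mathbb Z_-}$ we have $u(\mathbf s)=0$ and $b_k(\mathbf s)=s_{-k}$. So $q(\mathbf s):=(q_i(\mathbf s))_i$ ranges over the whole Hilbert cube $\prod_i[-2^{-i^2},2^{-i^2}]$. Appending a zero to $\mathbf s$ gives
$$H(\mathbf s0)=0,\qquad H(\mathbf s0a)=\sum_{i\ge1}q_i(\mathbf s)a^i.$$
For $|w|\ge2$, the value $H(\mathbf s0w)$ does not depend on $\mathbf s$, because $\tau(\mathbf s0)=(1,0,0,\dots)$. Hence the continuous maps $\mathbf s\mapsto\Phi(\mathbf s0)$ and $\mathbf s\mapsto q(\mathbf s)$ have the same fibers. Their domain is compact, so their images are homeomorphic. ■

## 6 Conclusions

Theorem 3.1 gives the exact condition under which a filter with semi-infinite inputs has a canonical realization. For analytic filters, Theorem 4.3 answers the question about its dimension raised in [5]. That dimension is the Hankel rank, no continuous realization is smaller, and its finiteness characterizes the filters generated by continuous recurrent systems on Euclidean spaces with the ESP. Three questions remain open.

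- ***Regularity.*** The Euclidean state map constructed here is only continuous. We do not know whether it can always be chosen smooth or analytic.

- ***Size.*** The canonical realization lives on a compact subset of $\mathbb R^{2r+1}$. The realization on all of $\mathbb R^N$ is not canonical, and our proof gives no bound on $N$ in terms of $r$, $d$, and $p$.

- ***Computation.*** The words $w_1,\dots,w_m$ come from compactness arguments. An effective way of finding them would turn Corollary 4.6 into a reduction algorithm.
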